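# On the convergence of SVM^light-type algorithms with a first-in first-out working set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decomposition methods for the convex quadratic program of support vector machine (SVM) training in which the working set is a queue. Indices are admitted from the two SVM^light lists of bottom and top candidates, and each one stays for a fixed number $p$ of iterations. The subproblems are solved exactly. We assume that they contain the proximal term of Palagi and Sciandrone, or that the objective function is block-wise strictly convex. If both kinds of candidates are admitted, in numbers that repeat with period $p$, we prove that the iterates converge R-linearly to a solution, without any nondegeneracy assumption. Two features of the theory without memory are lost, however. First, the parity of the working set size $q\ge2$ matters: when one index is admitted per iteration, alternately from the two lists, the method converges on every problem if and only if $q$ is even. Second, the usual stopping criterion may fail while the iterates converge. When half of the working set is replaced at each iteration by $r\ge1$ bottom and $s\ge1$ top candidates, the criterion is met for every problem and tolerance if and only if $\min\{r,s\}=1$. The counterexamples have positive definite Hessians and exist for every value of the proximal parameter.

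*Keywords:* Support vector machines; SVM^light algorithm; Decomposition methods; Proximal point; Working set selection

## 1. Introduction

Training a support vector machine (SVM) [1] on $l$ examples with labels $y\in\{-1,1\}^l$ amounts to solving

$$
\min\ f(\alpha)=\tfrac12\alpha'Q\alpha-e'\alpha\qquad\text{s.t.}\quad y'\alpha=0,\quad 0\le\alpha\le Ce. \tag{1}
$$

Here $Q$ is symmetric positive semidefinite, $e$ is the vector of ones and $C>0$. A decomposition method changes, at iteration $k$, only the variables of a working set $W^k$. We take the next iterate $\alpha^{k+1}$ to be a solution of

$$
\min\ f(\alpha)+\tau\|\alpha-\alpha^k\|^2\qquad\text{s.t.}\quad \alpha\text{ feasible for (1)},\quad \alpha_i=\alpha_i^k\ \ (i\notin W^k), \tag{2}
$$

where $\tau\ge0$.

The SVM^light algorithm [2] uses $\tau=0$. It fills the working set with equal numbers of *bottom* and *top* candidates, taken in order of their violation of the optimality conditions. Lin proved its convergence under block-wise strict convexity [3], removed this assumption for working sets of size two [4], and analysed the stopping criterion [5]. Linear rates were obtained in ref. [6] for positive definite nondegenerate problems, and in ref. [7] for strictly convex problems and working sets of size two.

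Palagi and Sciandrone [8] introduced the proximal point decomposition (PPD) algorithm, which has $\tau>0$ and uses any numbers $q_1,q_2\ge1$ of bottom and top candidates. They proved that its limit points are solutions and that the stopping criterion is met after finitely many iterations. In their theory it is irrelevant whether the size $q=q_1+q_2$ is even, and how it is divided between the two lists.

These results concern a working set that is rebuilt at each iteration, whereas codes often keep part of it. SVM^light has an option that limits the number of new variables [9], the method of ref. [10] reuses old indices, and ThunderSVM replaces only the older half of its working set [11,12]. This raises the following question. *Does the theory of ref. [8] survive when the working set has memory, and are $q_1$ and $q_2$ still irrelevant?*

We answer it for first-in first-out memory, in which every admitted index stays for $p$ iterations. We assume exact solution of (2), and either $\tau>0$ or block-wise strict convexity.

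- **Convergence survives.** Suppose that the $q_1+q_2$ places of the working set are divided in any way into $p$ groups, which are refilled cyclically. Then the iterates converge R-linearly to a solution (Proposition 4).
- **Parity matters.** If bottom and top candidates are admitted at alternate iterations and $p\ge2$, the method converges on every problem exactly when $p$ is even (Proposition 5). With one admission per iteration, $p$ is the size of the working set.
- **The division between the lists matters for termination.** Let $p=2$, with $r\ge1$ bottom and $s\ge1$ top candidates admitted at each iteration. The stopping criterion is met for every problem and tolerance exactly when $\min\{r,s\}=1$ (Propositions 7 and 8).

To our knowledge, earlier guarantees that allow old indices in the working set need a safeguard which a queue does not provide. The working set must contain a rate certifying pair [13], or a pair violating relaxed optimality conditions [14], or the step must be compared with a reference step [15].

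As in refs. [3,8], our proof counts the variables that are close to a bound without being on it. With memory this count is not monotone, because an old index can be pushed off its bound again. The main task is to show that this can sustain a standstill only for a bounded time. The linear rate follows the error bound approach of Luo and Tseng [16]. The counterexamples are forms of jamming at the boundary, a phenomenon known since Wolfe [17].

The paper is organized as follows. Section 2 collects notation and standard facts, and section 3 defines the algorithm. Convergence is proved in section 4. Section 5 deals with parity and section 6 with the stopping criterion. Section 7 contains some final remarks.

## 2. Notation and preliminary results

We denote by $\mathcal F$ the feasible set of (1), by $X^*$ its solution set, by $f^*$ the optimal value and by $L$ the spectral norm of $Q$. The *score* of an index $i$ is

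$$v_i(\alpha)=-y_i(\nabla f(\alpha))_i .$$

Let $\rho_i(\alpha)$ be the amount by which $y_i\alpha_i$ can increase. Thus $\rho_i=C-\alpha_i$ if $y_i=1$, and $\rho_i=\alpha_i$ if $y_i=-1$. For $\delta\ge0$ we put

$$R_\delta(\alpha)=\{i:\rho_i(\alpha)>\delta\},\qquad S_\delta(\alpha)=\{i:C-\rho_i(\alpha)>\delta\}.$$

The bottom candidates are the indices in $R(\alpha)=R_0(\alpha)$, and the top candidates are those in $S(\alpha)=S_0(\alpha)$. For a step from $\alpha^k$ to $\alpha^{k+1}$ we write

$$\Delta^k=\alpha^{k+1}-\alpha^k,\qquad \tilde v_i^k=v_i(\alpha^{k+1})-2\tau y_i\Delta_i^k .$$

The first proposition states the Karush–Kuhn–Tucker (KKT) conditions of (1) and (2) in the form of ref. [8, Proposition 2].

**PROPOSITION 1** *A point $\alpha\in\mathcal F$ solves (1) if and only if $v_i(\alpha)\le v_j(\alpha)$ for all $i\in R(\alpha)$ and $j\in S(\alpha)$. A feasible point $\alpha^{k+1}$ of (2) solves (2) if and only if*

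$$\tilde v_i^k\le\tilde v_j^k\qquad\text{for all } i\in R(\alpha^{k+1})\cap W^k,\ \ j\in S(\alpha^{k+1})\cap W^k. \tag{3}$$

Let $q$ be an upper bound on $|W^k|$. Let $\mu\ge0$ be the least eigenvalue of the principal submatrices of $Q$ of order at most $q$, and put

$$\gamma=2\tau+\mu/2 .$$

Block-wise strict convexity means that $\mu>0$. The next two facts are standard, and their proofs are given in the Appendix.

**PROPOSITION 2** *If $\alpha^{k+1}$ solves (2), then $f(\alpha^k)-f(\alpha^{k+1})\ge\gamma\|\Delta^k\|^2$.*

We call a point $\alpha\in\mathcal F$ *$\delta$-optimal* if

$$v_i(\alpha)-v_j(\alpha)\le\delta\qquad\text{for all } i\in R_\delta(\alpha),\ j\in S_\delta(\alpha). \tag{4}$$

A $\delta$-optimal point is also $\delta'$-optimal for every $\delta'\ge\delta$.

**PROPOSITION 3** *There is a constant $\chi$, depending only on problem (1), such that $\operatorname{dist}(\alpha,X^*)\le\chi\delta$ for every $\delta\ge0$ and every $\delta$-optimal $\alpha$.*

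## 3. A queue modification of PPD algorithm

The selection rule depends on a *lifetime* $p\ge1$ and on a *schedule*, which is a sequence of pairs $(r_k,s_k)$ of nonnegative integers. At iteration $k$ the rule admits a *batch* $A^k\cup B^k$, made of the best $r_k$ bottom and $s_k$ top candidates that are not being kept already. We set $A^t=B^t=\emptyset$ for $t<0$.

**QUEUE RULE**

1. Keep the set $V^k=\bigcup_{t=k-p+1}^{k-1}(A^t\cup B^t)$.
2. Choose disjoint sets $A^k\subseteq R(\alpha^k)\setminus V^k$ and $B^k\subseteq S(\alpha^k)\setminus V^k$, with $|A^k|\le r_k$ and $|B^k|\le s_k$, and set $W^k=V^k\cup A^k\cup B^k$. The choice must satisfy two conditions:
   - if $h\in R(\alpha^k)\setminus W^k$, then $|A^k|=r_k$ and $v_i(\alpha^k)\ge v_h(\alpha^k)$ for all $i\in A^k$;
   - if $h\in S(\alpha^k)\setminus W^k$, then $|B^k|=s_k$ and $v_j(\alpha^k)\le v_h(\alpha^k)$ for all $j\in B^k$.

Greedy selection from the two lists satisfies step 2, in whatever order the lists are served and however ties are broken. An index that has just left the queue may be admitted again at once.

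**QPD ALGORITHM** (queue proximal decomposition)

**Data:** $\alpha^0\in\mathcal F$, $\tau\ge0$, a lifetime and a schedule.

**For** $k=0,1,\dots$

1. Select $W^k$ by the queue rule.
2. Let $\alpha^{k+1}$ be a solution of (2).

Stopping tests are discussed in section 6. The positive results use the following two assumptions.

**Assumption A.** $\gamma>0$; that is, $\tau>0$ or $f$ is block-wise strictly convex.

**Assumption B.** $(r_{k+p},s_{k+p})=(r_k,s_k)$ for all $k\ge0$, and the sums $q_1=\sum_{k=0}^{p-1}r_k$ and $q_2=\sum_{k=0}^{p-1}s_k$ are both positive.

Under Assumption B we take $q=q_1+q_2$. The working set then has $q_1$ places for bottom candidates and $q_2$ places for top candidates, as in ref. [8], but only some of the places are refilled at each iteration.

Two families of schedules are of particular interest. In both of them $r,s\ge1$.

- The *constant schedule* $(r_k,s_k)=(r,s)$ satisfies Assumption B for every $p$. For $p=1$ it gives PPD algorithm, with the convention that no index is chosen twice. For $p=2$ and $r=s$ it gives the half-replacement rule of ThunderSVM.
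- The *alternating schedule* has $(r_k,s_k)=(r,0)$ for even $k$ and $(r_k,s_k)=(0,s)$ for odd $k$. It satisfies Assumption B exactly when $p$ is even.

## 4. Convergence analysis

We begin with a combinatorial analysis of iterations during which two groups of scores stay apart. We say that a partition $(P,N)$ of $\{1,\dots,l\}$ *separates* the iterations $a,\dots,b$ if

$$v_i(\alpha^k)>v_j(\alpha^k)\quad\text{and}\quad\tilde v_i^k>\tilde v_j^k\qquad(i\in P,\ j\in N,\ a\le k\le b), \tag{5}$$

and if the sets

$$P^k=P\cap R(\alpha^k),\qquad N^k=N\cap S(\alpha^k)$$

are both nonempty for $k=b+1$.

By (3) and (5), the set $W^k$ cannot meet both $P^{k+1}$ and $N^{k+1}$. It follows that $\sum_{i\in P}y_i\alpha_i$ does not decrease at iteration $k$. Indeed, otherwise $y_i\alpha_i$ would decrease for some $i\in P$ and $y_j\alpha_j$ would increase for some $j\in N$. This would give $i\in W^k\cap P^{k+1}$ and $j\in W^k\cap N^{k+1}$. Hence

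$$\sum_{i\in P}\rho_i(\alpha^k)\quad\text{and}\quad\sum_{j\in N}\bigl(C-\rho_j(\alpha^k)\bigr)\quad\text{are nonincreasing for } a\le k\le b+1. \tag{6}$$

In particular, $P^k$ and $N^k$ are nonempty throughout this range.

We give iteration $k$ the *label* P if $W^k$ meets $P^{k+1}$, and the label N if $W^k$ meets $N^{k+1}$. If it meets neither, iteration $k$ inherits the label of iteration $k-1$ (the label P if $k=a$). A *run* is a maximal block of consecutive iterations with the same label. Finally, we define the sets of waiting indices

$$X_k=P^k\setminus W^k=P^{k+1}\setminus W^k,\qquad Y_k=N^k\setminus W^k=N^{k+1}\setminus W^k .$$

**LEMMA 1** *Let Assumption B hold and let $(P,N)$ separate $a,\dots,b$. Then (i) holds for $a\le k\le b$, and (ii) and (iii) hold for $a\le k<b$.*

*(i) If $k$ has label N, then $X_k\ne\emptyset$. If $X_k\ne\emptyset$, then $A^k\subseteq P$ and $|A^k|=r_k$.*

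*(ii) If $k$ has label N, then $|X_{k+1}|\le\max\{0,|X_k|-r_{k+1}\}$. If in addition $k+1$ has label P, then $|X_{k+1}|<|X_k|$.*

*(iii) If $k$ has label P, then $|X_{k+1}|\le|X_k|+|B^{k-p+1}\cap P|$.*

*The same statements hold with $(\mathrm P,P,X,A,r)$ and $(\mathrm N,N,Y,B,s)$ interchanged.*

*Proof* If $k$ has label N, then $X_k=P^{k+1}\neq\emptyset$. The second part of (i) follows from the queue rule and (5).

For (ii), we have $X_{k+1}=X_k\setminus W^{k+1}$. If this set is nonempty, then by (i) the set $A^{k+1}$ consists of $r_{k+1}$ elements of $P^{k+1}=X_k$. This proves the first inequality. If $k+1$ has label P, this label is not inherited, so $W^{k+1}$ meets $P^{k+2}$. By (6), and because only the variables in $W^{k+1}$ move, $W^{k+1}$ also meets $P^{k+1}=X_k$. Hence $|X_{k+1}|<|X_k|$.

For (iii), we may assume $X_{k+1}\ne\emptyset$. Then $X_{k+1}$ and $A^{k+1}$ are disjoint subsets of

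$$P^{k+1}\setminus V^{k+1}\subseteq X_k\cup A^{k-p+1}\cup(B^{k-p+1}\cap P).$$

The claim follows because $|A^{k+1}|=r_{k+1}\ge|A^{k-p+1}|$ by Assumption B. ■

So $X_k$ can grow only through indices of $P$ that were admitted as top candidates. The next lemma shows that this mechanism dies out when a fixed violating pair persists.

**LEMMA 2** *Let Assumption B hold and let $(P,N)$ separate $a,\dots,b$. Suppose that there are indices $i^*,j^*$ with $i^*\in P^k$ and $j^*\in N^k$ for all $a\le k\le b+1$. Then $b-a+1\le p(p+l)$.*

*Proof* Call an iteration $k$ *exhausted* if $X_k$ or $Y_k$ is empty. By Lemma 1(i), its label is P in the first case and N in the second. For $a\le t\le b$, the same lemma gives

$$B^t\cap P\ne\emptyset\quad\Longrightarrow\quad t\text{ is exhausted and has label N}. \tag{7}$$

The proof has four parts. In each of them the two labels play symmetric roles.

**a.** *If $k\ge a+p$ is exhausted and does not lie in the last run, then an earlier run contains an exhausted iteration $t\ge k-p+1$.*

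Suppose that $X_k=\emptyset$, and let the run of $k$ end at $k'$. Iteration $k'+1$ has label N, so $X_{k'+1}\neq\emptyset$. Hence $|X_{h+1}|>|X_h|$ for some $h\in[k,k']$. By Lemma 1(iii) and (7), the iteration $t=h-p+1$ is exhausted and has label N. Since $t\le h$, it lies in an earlier run.

**b.** *A run that contains an exhausted iteration, and is neither the first nor the last, has length at least $p$.*

Suppose that $X_k=\emptyset$, so that $i^*\in W^k$. The iterations immediately before and after the run have label N, so their working sets do not contain $i^*$. Therefore one complete stay of $i^*$ in the queue, which lasts $p$ iterations, lies inside the run.

**c.** *Every exhausted iteration $k_0$ outside the last run satisfies $k_0\le a+p(p-1)$.*

Apply part a repeatedly. We obtain exhausted iterations $k_0>k_1>\dots>k_n$ in distinct runs, with $k_h-k_{h+1}\le p-1$ and $k_n\le a+p-1$. If $n\ge1$, the runs of $k_1,\dots,k_{n-1}$ lie strictly between $k_n$ and $k_0$, and part b applies to them. Thus

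$$(n-1)p+1\le k_0-k_n\le n(p-1).$$

In all cases $n\le p-1$, and so $k_0\le a+(p-1)+(p-1)^2=a+p(p-1)$.

**d.** Let $a+p^2\le k<b$. If $k$ has label P, then $B^{k-p+1}\cap P=\emptyset$. Otherwise, by (7), iteration $k-p+1$ would be exhausted and would lie in an earlier run, contrary to part c. By Lemma 1, both $|X_k|$ and $|Y_k|$ are therefore nonincreasing for $k\ge a+p^2$.

Their sum decreases strictly between $k$ and $k+p$ whenever $k+p\le b$. If the label changes in this range, this follows from the second part of Lemma 1(ii). If the label is always N, it follows from the first part, because one of $r_{k+1},\dots,r_{k+p}$ is positive. The case of label P is symmetric. Since $1\le|X_k|+|Y_k|\le l$, we obtain $b-(a+p^2)<pl$. ■

We now put

$$T=p(p+l)+1,\qquad \omega=\max\{1,\,2l(L+2\tau)\},\qquad D_k=\sum_{t=k}^{k+T-1}\|\Delta^t\| .$$

**LEMMA 3** *Under Assumption B, every iterate $\alpha^k$ is $(\omega D_k)$-optimal.*

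*Proof* Otherwise there are $i^*\in R_{D_k}(\alpha^k)$ and $j^*\in S_{D_k}(\alpha^k)$ with

$$v_{i^*}(\alpha^k)-v_{j^*}(\alpha^k)>2l(L+2\tau)D_k .$$

Between these two scores, the sorted list of all scores at $\alpha^k$ has a gap larger than $2(L+2\tau)D_k$. Let $P$ and $N$ consist of the indices above and below this gap.

For $k\le t<k+T$, the vectors $v(\alpha^t)$ and $\tilde v^t$ differ from $v(\alpha^k)$ by at most $(L+2\tau)D_k$ in each component, so (5) holds. Moreover, $i^*\in R(\alpha^t)$ and $j^*\in S(\alpha^t)$ for $k\le t\le k+T$. Thus $T$ consecutive iterations satisfy the hypotheses of Lemma 2, which is impossible. ■

We can now prove convergence. As section 6 will show, variables with a nonzero multiplier need not settle on their bounds. The error $f-f^*$ then keeps a first-order term, and for this reason we obtain the rate from a different Lyapunov function.

**PROPOSITION 4** *Under Assumptions A and B, the sequence generated by QPD algorithm converges to a solution $\alpha^*$ of (1). The convergence is R-linear: $\|\alpha^k-\alpha^*\|\le c\,\vartheta^k$ for some $c>0$ and $\vartheta\in(0,1)$.*

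*Proof* Proposition 2 gives $\Delta^k\to0$, and hence $D_k\to0$. By Lemma 3 and Proposition 3,

$$\operatorname{dist}(\alpha^k,X^*)\le\chi\omega D_k\to0. \tag{8}$$

Fix $z\in X^*$ and write $f(\alpha^k)-f^*=\varphi_k+\psi_k$, where

$$\varphi_k=\tfrac12(\alpha^k-z)'Q(\alpha^k-z),\qquad \psi_k=\nabla f(z)'(\alpha^k-z).$$

Both expressions are nonnegative on $\mathcal F$, so both vanish on $X^*$. Consequently the score vector $v^*=v(z)$ is the same at all solutions. Also, $\sqrt{\varphi_k}$ and $\psi_k$ are bounded by constant multiples of $\operatorname{dist}(\alpha^k,X^*)$.

Let $g$ be the least positive difference between two components of $v^*$, with $g=1$ if all components are equal. Put

$$w=\tilde v^k-v^*,\qquad \sigma_k=\bigl(\varphi_{k+1}+\gamma\|\Delta^k\|^2\bigr)^{1/2}.$$

Then $\|w\|_\infty\le c_0\sigma_k$ with $c_0=\sqrt{2L}+\sqrt{2\tau}$. Since $\sigma_k\to0$, we may assume $k$ so large that $2c_0\sigma_k<g$. Set $c_1=2c_0/g$.

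Let $u_h=y_h\Delta_h^k$, and consider a pair with $u_i>0>u_j$. Then $i\in S(\alpha^{k+1})\cap W^k$ and $j\in R(\alpha^{k+1})\cap W^k$, so $\tilde v_i^k\ge\tilde v_j^k$ by (3). As $2\|w\|_\infty<g$, this implies $v_i^*\ge v_j^*$. Furthermore,

$$w_i-w_j\ge-c_1\sigma_k\,(v_i^*-v_j^*). \tag{9}$$

Indeed, if $v_i^*=v_j^*$, the left side is nonnegative. Otherwise $v_i^*-v_j^*\ge g$, and the left side is at least $-2c_0\sigma_k$.

The components of $u$ sum to zero. We multiply (9) by $u_i|u_j|/\sum_h\max\{u_h,0\}$ and sum over all such pairs. This gives

$$w'u\ge-c_1\sigma_k\,(v^*)'u,\qquad\text{where}\quad (v^*)'u=\psi_k-\psi_{k+1}\ge0 .$$

These relations are trivial if $u=0$. On the other hand,

$$w'u=\varphi_k-\varphi_{k+1}-\tfrac12(\Delta^k)'Q\Delta^k-2\tau\|\Delta^k\|^2\le\varphi_k-\sigma_k^2 .$$

Hence $\sigma_k^2\le\varphi_k+c_1\sigma_k(\psi_k-\psi_{k+1})$, which implies

$$\sigma_k\le\sqrt{\varphi_k}+c_1(\psi_k-\psi_{k+1}).$$

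Define $\Theta_k=\sqrt{\varphi_k}+c_1\psi_k$. For all large $k$ we have shown that

$$\Theta_k^2\ge(\sigma_k+c_1\psi_{k+1})^2\ge\Theta_{k+1}^2+\gamma\|\Delta^k\|^2. \tag{10}$$

By (8), there is a constant $c_2>0$ with $\Theta_k\le c_2D_k$. Summing (10) over $T$ iterations and using the Cauchy–Schwarz inequality, we obtain

$$\Theta_{k+T}^2\le\Theta_k^2-\frac{\gamma}{T}D_k^2\le\Bigl(1-\frac{\gamma}{Tc_2^2}\Bigr)\Theta_k^2 .$$

So $\Theta_k$ tends to zero geometrically, and by (10) so does $\|\Delta^k\|$. The iterates therefore converge R-linearly, and their limit belongs to $X^*$ by (8). ■

## 5. On the parity of the working set

The counterexamples of this section and the next have a common structure. We call $y_i$ the *class* of the index $i$. Let $G$ be an index set, with complement $\overline G$, such that

$$Q_{G\overline G}=0,\qquad Q_{GG}=\kappa(I+E),\qquad \kappa C=1-\eta. \tag{11}$$

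Here $0<\eta<1$, and $E$ is symmetric positive semidefinite with $Ee=0$. We also require

$$\theta:=\|E\|_\infty+\frac{2\tau}{\kappa}\le\frac1{8l^2}, \tag{12}$$

where $\|E\|_\infty$ is the largest absolute row sum.

The *slack* of an index $i\in G$ is $\zeta_i=\kappa(C-\alpha_i)\in[0,1-\eta]$. For $i\in G$, direct computation gives

$$v_i(\alpha)=y_i\bigl(\eta+\zeta_i+(E\zeta)_i\bigr),\qquad \tilde v_i^k=y_i\bigl(\eta+\zeta_i^{k+1}+\pi_i\bigr), \tag{13}$$

where $\pi=E\zeta^{k+1}+(2\tau/\kappa)(\zeta^{k+1}-\zeta^k)$. An index with zero slack belongs only to $S$ if its class is $+1$, and only to $R$ if its class is $-1$.

The next lemma says that the slacks of the two classes cancel inside the working set, and that any surplus is spread over all the indices of its class.

**LEMMA 4** *Assume (11) and (12). Let $W^k\subseteq G$ and $c\in\{-1,1\}$, and put $d=c\sum_{i\in W^k}y_i\zeta_i^k$.*

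*(i) Suppose that $\|\zeta^k\|_\infty\le Z\le1-\eta$ and $0<Z/(2l)\le d\le Z$. After iteration $k$, the indices of class $-c$ in $W^k$ have zero slack. Those of class $c$ in $W^k$ have total slack $d$, and each has slack at least $d/(2l)$.*

*(ii) Suppose that $d=0$, and that setting all slacks in $W^k$ to zero gives $\eta+\pi_i\ge0$ for $i\in W^k$. Then iteration $k$ sets these slacks to zero.*

*Proof* The solution of (2) is unique, so it suffices to exhibit a feasible point satisfying (3). Part (ii) is then immediate from (13).

For (i), let $\nu\ge1$ be the number of indices of class $c$ in $W^k$. Consider the slack vectors that agree with $\zeta^k$ outside $W^k$, vanish on class $-c$ in $W^k$, and whose remaining $\nu$ components are at least $d/(2\nu)$ and sum to $d$. They form a compact convex set of feasible points of (2). On this set,

$$\|\pi\|_\infty\le\theta Z\le d/(4l).$$

Let $\bar\pi$ be the mean of $\pi$ over the $\nu$ indices. Replacing their slacks by $d/\nu+\bar\pi-\pi_i$ maps the set continuously into itself, so this map has a fixed point.

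At the fixed point, $c\,\tilde v_i^k=\eta+d/\nu+\bar\pi$ for all $\nu$ indices. For every other $j\in W^k$ we have $c\,\tilde v_j^k=-\eta-\pi_j$, which is smaller because $|\bar\pi|+|\pi_j|\le d/\nu$. Thus (3) holds. ■

**PROPOSITION 5** *Consider the alternating schedule with $r,s\ge1$, a lifetime $p\ge2$ and any $\tau\ge0$.*

*(i) If $p$ is even, QPD algorithm converges R-linearly to a solution whenever Assumption A holds.*

*(ii) If $p$ is odd, there are a problem (1) with diagonal positive definite $Q$ and a feasible starting point such that, however ties are broken, the iterates converge to a point that is not a solution.*

*Proof* Part (i) is contained in Proposition 4.

For (ii), write $p=2n+1$. Let $G$ contain $(n+1)\max\{r,s\}$ indices of each class, and add two *extra* indices, one of each class. Take $E=0$ and $\eta=3/4$, choose $\kappa$ so large that (12) holds, and let $C=1/(4\kappa)$. The extra indices are uncoupled, have $Q_{ii}=4\kappa$ and start at $\alpha_i^0=C/2$. Their scores are $\pm1/2$, so no point at which they keep these values is a solution.

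In $G$, form $n+1$ groups of $r$ indices of class $+1$, and $n+1$ groups of $s$ indices of class $-1$. Give each group the total slack $1/8$, equally divided among its members. Give all other indices of $G$ zero slack. This starting point is feasible.

By (13), an index of $G$ with positive slack has $y_iv_i>3/4$. So those of class $+1$ precede all other bottom candidates, and those of class $-1$ precede all other top candidates.

**a.** During iterations $0,\dots,p-1$, each batch is a new group. Ties only rename the members of the groups. At even iterations Lemma 4(i) applies with $c=1$ and $d=Z=1/8$, and at odd iterations Lemma 4(ii) applies.

**b.** For $k\ge p$, let $c=(-1)^k$ be the class that is served at iteration $k$. We claim that there is a number $d_k\in(0,1/8]$ such that, before this iteration:

- each class has total slack $d_k$;
- $V^k$ consists of $n$ groups of each class;
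- the remaining group of class $c$ carries all the slack of its class, and all its members have positive slack;
- each member of the remaining group of class $-c$ has slack at least $d_k/(2l)$.

By part a, this holds for $k=p$ with $d_p=1/8$. Suppose that it holds for $k$, and let $d_{k+1}$ be the total slack of the remaining group of class $-c$. The queue rule admits the remaining group of class $c$. Lemma 4(i) then applies with $Z=d_k$ and $d=d_{k+1}$.

After the iteration, all the slack of class $-c$ is carried by the group outside $W^k$. Every member of a group of class $c$ has slack at least $d_{k+1}/(2l)$. Since $p$ is odd, the batch that now leaves was admitted at an iteration of the same parity as $k$, so it has class $c$. This proves the claim for $k+1$.

Other groups of class $c$ stay in the queue, and so $d_{k+2}\le(1-1/(2l))\,d_{k+1}$. Hence all slacks tend to zero. The extra indices are never selected, and therefore the limit is not a solution. ■

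For $r=s=1$ the working set has size $q=p$. Proposition 5 then says that, under Assumption A, exchanging one index at a time converges on every problem if and only if $q$ is even.

## 6. On the stopping criterion

The criterion studied in refs. [5,8,18] is

$$m(\alpha^k)-M(\alpha^k)\le\epsilon,\qquad m(\alpha)=\max_{i\in R(\alpha)}v_i(\alpha),\quad M(\alpha)=\min_{j\in S(\alpha)}v_j(\alpha), \tag{14}$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Condition (4) is a relaxation of the kind used in ref. [14], in which variables close to a bound are treated as being on it. The relaxed test causes no difficulty.

**PROPOSITION 6** *Under Assumptions A and B, for every $\delta>0$ QPD algorithm produces a $\delta$-optimal iterate $\alpha^k$ with*

$$k\le\frac{\omega^2T^2\,\bigl(f(\alpha^0)-f^*\bigr)}{\gamma\,\delta^2}.$$

*Moreover, along any fixed sequence of iterates, all iterates after the first $O(\log(1/\delta))$ are $\delta$-optimal as $\delta\to0$.*

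*Proof* If $\alpha^k$ is not $\delta$-optimal, Lemma 3 gives $D_k>\delta/\omega$. By Proposition 2, we then have $f(\alpha^k)-f(\alpha^{k+T})>\gamma\delta^2/(\omega^2T)$. Applying this to $k=0,T,2T,\dots$ proves the bound. The last statement follows from Lemma 3 and the geometric decay of $D_k$. ■

Criterion (14) is more delicate, because a violation can pass from index to index and Lemma 2 then does not apply. We first show that this cannot continue indefinitely if one of the two lists contributes a single index per iteration.

**LEMMA 5** *Consider a constant schedule with $\min\{r,s\}=1$ and any lifetime. Then no partition separates more than $2l(l+1)$ consecutive iterations.*

*Proof* By symmetry we may assume $r=1$. Define

$$\Psi_k=|Y_k|+\sum_{t=k-p+1}^{k}|A^t\cap N| .$$

The sets counted here are disjoint, so $0\le\Psi_k\le l$.

Suppose that $k$ has label N. By Lemma 1(iii), $\Psi_{k+1}\le\Psi_k+|A^{k+1}\cap N|$. We claim that $A^{k+1}\subseteq P$. If $X_{k+1}\ne\emptyset$, this is Lemma 1(i). Otherwise $k+1$ has label P, so that $B^{k+1}\subseteq N$. The nonempty set $X_k$ must then be contained in $A^{k+1}$, which has at most one element. This proves the claim, and $\Psi_{k+1}\le\Psi_k$.

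Suppose that $k$ has label P. By Lemma 1(i) and (ii), $|Y_{k+1}|\le|Y_k|-1$. Hence

$$\Psi_{k+1}\le\Psi_k-1+|A^{k+1}\cap N|\le\Psi_k .$$

The last inequality is strict if $k+1$ has label N.

Thus the label changes from P to N at most $l$ times, and there are at most $2l+2$ runs. Along a run with label N, the positive integer $|X_k|$ decreases at every iteration. The same holds for $|Y_k|$ along a run with label P. So each run has length at most $l$. ■

**PROPOSITION 7** *Let Assumption A hold, and consider a constant schedule with $\min\{r,s\}=1$ and any lifetime. Then $\max\{0,\,m(\alpha^k)-M(\alpha^k)\}$ tends to zero R-linearly. In particular, (14) is met for every $\epsilon>0$.*

*Proof* Let $v^*$ and $g$ be as in the proof of Proposition 4. There is an iteration $a$ from which on $v(\alpha^k)$ and $\tilde v^k$ differ from $v^*$ by less than $g/2$ in each component.

Let $k>a+2l(l+1)$, $i\in R(\alpha^k)$ and $j\in S(\alpha^k)$. If $v_i^*>v_j^*$, then $P=\{h:v_h^*\ge v_i^*\}$ and its complement separate $a,\dots,k-1$, contrary to Lemma 5. Hence $v_i^*\le v_j^*$ for all such pairs. It follows that

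$$m(\alpha^k)-M(\alpha^k)\le2\|v(\alpha^k)-v^*\|_\infty,$$

and Proposition 4 completes the proof. ■

For half replacement, the condition $\min\{r,s\}=1$ is also necessary.

**PROPOSITION 8** *Let $p=2$ and $\tau\ge0$, and consider a constant schedule with $r,s\ge2$. There are a problem (1) with positive definite $Q$, a feasible starting point and an $\epsilon>0$ with the following property. However ties are broken, the iterates converge to the solution, but (14) is never satisfied.*

*Proof* Put $n=r+s$ and $l=2(n+1)$. Let each class have $n+1$ indices, and let $G=\{1,\dots,l\}$. Choose an index $j_0$ of class $-1$ and a set $H$ of $s-1$ indices of class $+1$. Define the symmetric matrix $E$ by

$$\zeta'E\zeta=\beta\sum_{i\in H}(\zeta_i-\zeta_{j_0})^2,\qquad \beta=\frac1{8l^3}.$$

Take $\eta=\beta/8$, choose $\kappa$ with $2\tau/\kappa\le\eta$, and define $Q$ and $C$ by (11). Then (12) holds, because $\|E\|_\infty=2\beta(s-1)$. Since $Q$ is positive definite, the iterates converge to the solution by Proposition 4.

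The initial slacks are as follows.

- In class $+1$, outside $H$, there are $r$ indices with slack $1/(2r)$, one with slack $\eta$ and one with zero slack. The indices of $H$ have zero slack.
- In class $-1$, the index $j_0$ has slack $1/2$. There are $n-1$ indices with slack $\eta/(n-1)$, and one with zero slack.

The two classes have the same total slack, so this point is feasible.

**a.** By (13), the $r$ indices with slack $1/(2r)$ have the largest scores. The score of $j_0$ is below $-1/2$, the scores in $H$ equal $-3\beta/8$, and all other scores are at least $-\beta/4$. Hence $W^0$ consists of those $r$ indices, the set $H$ and $j_0$. Lemma 4(ii) applies, since $\pi_i\ge-\eta/2$ on $W^0$. So iteration 0 sets all slacks in $W^0$ to zero.

**b.** For $k\ge1$, let $c=(-1)^{k+1}$. We claim that there is a number $d_k\in(0,\eta]$ such that, before iteration $k$:

- each class has total slack $d_k$;
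- $V^k$ consists of $n-1$ indices of class $c$ and one of class $-c$;
- of the two indices of class $c$ outside $V^k$, one has slack $d_k$ and the other has zero slack;
- of the $n$ indices of class $-c$ outside $V^k$, one has zero slack and each of the others has slack at least $d_k/(2l)$.

By part a, this holds for $k=1$. Suppose that it holds for $k$. We treat the case $c=1$; the other case is the same with the two lists interchanged.

Outside $V^k$, let $i$ be the index of class $+1$ with positive slack. Let $i'$ and $j'$ be the indices of classes $+1$ and $-1$ with zero slack, and let $J$ consist of the remaining $n-1$ indices. Then

$$R(\alpha^k)\setminus V^k=\{i,j'\}\cup J,\qquad S(\alpha^k)\setminus V^k=\{i,i'\}\cup J .$$

Since $\|E\zeta^k\|_\infty\le\theta d_k<d_k/(4l)$, equation (13) gives

$$v_i>v_{i'}>0>v_{j'}>v_j\quad(j\in J),\qquad v_i>\eta,\qquad v_j<-\eta\quad(j\in J). \tag{15}$$

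Each list has more than $n$ available candidates, so $|A^k|=r$ and $|B^k|=s$. Because $r\ge2$, the batch contains $i$ and $j'$. It therefore omits some element of $J$, and by the rule for top candidates it must also omit $i'$. Thus it consists of $i$, $j'$ and all elements of $J$ but one.

Let $d_{k+1}\in[d_k/(2l),d_k]$ be the slack of the omitted element. Lemma 4(i) applies with $Z=d_k$ and $d=d_{k+1}$. After the iteration, the omitted element carries all the slack of class $-1$. The $n-1$ indices of class $+1$ that leave the queue have slack at least $d_{k+1}/(2l)$ each, while $i'$ still has zero slack. This proves the claim for $k+1$.

By (15), $m(\alpha^k)-M(\alpha^k)>2\eta$ for all $k\ge1$. The same inequality holds for $k=0$ by part a. So we may take $\epsilon=2\eta$. ■

## 7. Conclusion and remarks

The convergence of PPD algorithm is preserved, with a linear rate, when the places of its working set are refilled cyclically. The sizes chosen for the two lists, which play no part in ref. [8], then have qualitative effects. An alternating queue of odd lifetime hands each vacated place to the other list, and can jam at a non-optimal point. Half replacement always converges under Assumption A, but it may never satisfy (14) when both lists contribute at least two indices per iteration. Palagi and Sciandrone noted that such a failure is possible in principle, because $m$ and $M$ are discontinuous, and they excluded it for PPD algorithm. With memory, it is avoided by using test (4).

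Lemmas 1–3 use only condition (3) and the Lipschitz continuity of the gradient. Suppose that $\tau>0$, that Assumption B holds and that the subproblems are solved globally. Then $\Delta^k\to0$ for any objective function with Lipschitz gradient on $\mathcal F$, convex or not, and every limit point is a KKT point.

The counterexamples use exact arithmetic, special starting points and ties among the limiting scores. They delimit what can be proved about the selection rules, and do not predict failures of existing codes. Such codes also use inexact subproblem solutions and further heuristics, which we have not analysed. Three cases are not settled here: $\tau=0$ without block-wise strict convexity; criterion (14) for constant schedules with $p\ge3$ and $r,s\ge2$; and rules that keep an index according to whether it is free, as in ref. [10].

## References

[1] Cortes, C. and Vapnik, V., 1995, Support-vector networks. *Machine Learning*, **20**, 273–297.

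[2] Joachims, T., 1999, Making large-scale SVM learning practical. In: B. Schölkopf, C. Burges and A. Smola (Eds) *Advances in Kernel Methods – Support Vector Learning* (Cambridge, MA: MIT Press).

[3] Lin, C.-J., 2001, On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks*, **12**, 1288–1298.

[4] Lin, C.-J., 2002, Asymptotic convergence of an SMO algorithm without any assumptions. *IEEE Transactions on Neural Networks*, **13**, 248–250.

[5] Lin, C.-J., 2002, A formal analysis of stopping criteria of decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, **13**, 1045–1052.

[6] Lin, C.-J., 2001, Linear convergence of a decomposition method for support vector machines. Technical report, National Taiwan University.

[7] List, N. and Simon, H.U., 2009, SVM-optimization and steepest-descent line search. In: *Proceedings of the 22nd Conference on Learning Theory*.

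[8] Palagi, L. and Sciandrone, M., 2005, On the convergence of a modified version of SVM^light algorithm. *Optimization Methods and Software*, **20**, 317–334.

[9] Joachims, T., *SVM^light: Support Vector Machine*. Software documentation, option `-n`.

[10] Serafini, T. and Zanni, L., 2005, On the working set selection in gradient projection-based decomposition techniques for support vector machines. *Optimization Methods and Software*, **20**, 583–596.

[11] Wen, Z., Shi, J., Li, Q., He, B. and Chen, J., 2018, ThunderSVM: a fast SVM library on GPUs and CPUs. *Journal of Machine Learning Research*, **19**(21), 1–5.

[12] Li, Q., Wen, Z. and He, B., 2019, Adaptive kernel value caching for SVM training. arXiv:1911.03011.

[13] Hush, D. and Scovel, C., 2003, Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, **51**, 51–71.

[14] Takahashi, N. and Nishi, T., 2006, Global convergence of decomposition learning methods for support vector machines. *IEEE Transactions on Neural Networks*, **17**, 1362–1369.

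[15] Lucidi, S., Palagi, L., Risi, A. and Sciandrone, M., 2009, A convergent hybrid decomposition algorithm model for SVM training. *IEEE Transactions on Neural Networks*, **20**, 1055–1060.

[16] Luo, Z.-Q. and Tseng, P., 1993, Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, **46**, 157–178.

[17] Wolfe, P., 1972, On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, **16**, 407–411.

[18] Keerthi, S.S. and Gilbert, E.G., 2002, Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning*, **46**, 351–360.

[19] Hoffman, A.J., 1952, On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263–265.

## Appendix A

*Proof of Proposition 2* The point $\alpha^k$ is feasible for (2), so the optimality of $\alpha^{k+1}$ gives $(\nabla f(\alpha^{k+1})+2\tau\Delta^k)'\Delta^k\le0$. The vector $\Delta^k$ has at most $q$ nonzero components. Therefore

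$$f(\alpha^k)-f(\alpha^{k+1})=-\nabla f(\alpha^{k+1})'\Delta^k+\tfrac12(\Delta^k)'Q\Delta^k\ge(2\tau+\mu/2)\|\Delta^k\|^2. \qquad ■$$

*Proof of Proposition 3* For index sets $I$ and $J$, consider the following linear conditions on a point $z\in\mathcal F$:

$$\rho_h(z)\le0\ \ (h\notin I),\qquad C-\rho_h(z)\le0\ \ (h\notin J),\qquad v_i(z)-v_j(z)\le0\ \ (i\in I,\ j\in J). \tag{A1}$$

By Proposition 1, every point of $\mathcal F$ satisfying (A1) belongs to $X^*$. A $\delta$-optimal point $\alpha$ violates each of these conditions by at most $\delta$ if we take $I=R_\delta(\alpha)$ and $J=S_\delta(\alpha)$.

Suppose first that (A1) has a solution in $\mathcal F$. Hoffman's theorem [19] states that the distance to the solution set of a consistent linear system is at most a constant times the largest violation. Hence $\operatorname{dist}(\alpha,X^*)\le\chi_{IJ}\delta$ for a constant $\chi_{IJ}$.

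Otherwise the largest violation has a positive minimum $\delta_{IJ}$ on the compact set $\mathcal F$, so that $\delta\ge\delta_{IJ}$. The same bound then holds with $\chi_{IJ}=\operatorname{diam}(\mathcal F)/\delta_{IJ}$.

We take $\chi$ to be the largest of the finitely many constants $\chi_{IJ}$. ■
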